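# Parity Decides Few-Shot Fine-tuning of Deep Linear Networks with Several Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A very deep linear network with one output can be fine-tuned to any positive multiple of its source task from a single example. We ask what replaces this fact when the network has $k$ outputs and the target recombines them by an invertible matrix $A$, for instance a permutation of the labels. The answer is governed by the sign of $\det A$. For almost every $A$ with positive determinant, $k$ examples suffice as the depth $L$ grows. With $n$ Gaussian examples in dimension $d$, the risk is of order exactly $(d/nL)^2$. For every $A$ with negative determinant, $\Omega(d)$ examples are needed at every depth, width and stopping time, although the train loss goes to zero. This failure survives a constant amount of imbalance between the layers, and negating one output before fine-tuning removes it.

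## 1 Introduction

One of the simplest transfer problems is to keep a task and change the encoding of its answers, by reordering, rescaling or mixing the outputs. The pretrained features are then already perfect, and one would hope that a handful of examples is enough. Full fine-tuning, however, also updates the features, and it can damage them [2].

Shachaf, Brutzkus and Globerson [1] found a case in which depth prevents this damage. If a balanced linear network has one output and the teachers satisfy $\theta_T=\alpha\theta_S$ with $\alpha>0$, then the risk after fine-tuning vanishes as the depth grows. Their proof derives a formula for the fine-tuned model from conservation laws, using the fact that every layer has rank one.

We study the matrix version of this case, $\Theta_T=\Theta_SA$ with $A\in GL(k)$. One might guess that only positive definite matrices $A$ are easy, or only those that keep the target correlated with the source. We show that, up to a null set, the easy matrices are exactly those with $\det A>0$. For example, with three orthonormal tasks, a deep network learns a cyclic shift of the labels from a number of examples independent of $d$. It needs $\Omega(d)$ examples to learn a swap of two labels, even though the swapped teacher is closer to the source.

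We first extend the formula of [1] to $k$ outputs. The conservation laws now determine the model only up to a rotation in $SO(k)$. A reflection cannot occur, which explains the failure for $\det A<0$, and a separate argument extends this failure to unbalanced networks. To prove success for $\det A>0$ we follow the trajectory itself. This also gives the rate at which depth can be exchanged for data.

## 2 Related work

The inductive bias found in [1] builds on [3, 4]. The high-dimensional risk of fine-tuning in that scalar-output model was studied in [5], and recent work [6, 7] treats diagonal networks. With several outputs, [8] studied jointly trained tasks and found that their transfer benefit does not depend on the output singular vectors. Our results show that fine-tuning does depend on their orientation. Exact dynamics for two layers and whitened inputs are given in [9].

Guarantees that scale with the number of features are known when the features are frozen [10]. For two layers, [2] proved that full fine-tuning distorts even perfect features, and recommended fitting the head first. We show that depth has the same effect as this recommendation for almost every $A$ with $\det A>0$, and for no $A$ with $\det A<0$.

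Using a determinant sign as an invariant is not our idea. Razin and Cohen [11] used it for square balanced factorizations, where it stops bounded weights from fitting the data. Related convergence failures appear in [12, Appendix C]. In our setting the model is rectangular and training succeeds. The conserved sign belongs to a minor that the train loss does not see.

Our positive results use the infinite-depth flow noted in [13] and developed in [14], where attraction was proved near full-rank minimizers. At finite depth, [13] shows that almost every trajectory reaches a minimizer among the matrices of some unspecified rank. We need to identify the limit globally at infinite depth, and we do so in Appendix C.

## 3 Preliminaries and settings

**Notations.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{op}$ for the spectral norm. The $i$-th largest singular value of $M$ is $\sigma_i(M)$, and $|M|=(M^\top M)^{1/2}$.

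The rows of $X\in\mathbb R^{n\times d}$ are samples from a distribution with second moment $\Sigma$. Let $P_\parallel$ project onto their span, and let $P_\perp=I-P_\parallel$. The top $n$ eigenvalues of $\tilde\Sigma=X^\top X/n$ are $\lambda_1\ge\dots\ge\lambda_n$, and $\kappa=\lambda_1/\lambda_n$.

The teachers are $\Theta_S,\Theta_T\in\mathbb R^{d\times k}$, and the labels are $Y=X\Theta_T$. The model is $\beta=W_1\cdots W_L\in\mathbb R^{d\times k}$, with $L\ge2$ and arbitrary hidden widths of at least $k$. The train loss and the population risk are
$$\mathcal L=\tfrac1{2n}\|X\beta-Y\|^2,\qquad R(\beta)=\|\Sigma^{1/2}(\beta-\Theta_T)\|^2 .$$

Fine-tuning is gradient flow on all layers. It conserves $P_\perp W_1$, because the columns of $\dot W_1$ lie in the row space of $X$. It also conserves the matrices $D_j=W_j^\top W_j-W_{j+1}W_{j+1}^\top$ [15]. We call $\Delta=\sum_{j<L}\|D_j\|_{op}$ the *imbalance*.

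**Assumption 3.1 (General position).** The rows of $X$ are independent, and both $P_\parallel\Theta_S$ and $P_\perp\Theta_S$ have rank $k$.

This holds almost surely if $\Theta_S$ has rank $k$, the inputs have a density, and $k\le n\le d-k$.

**Assumption 3.2 (Perfect pretraining).** $\beta(0)=\Theta_S$.

**Assumption 3.3 (Balancedness).** $\Delta=0$.

The last two assumptions are taken from [1]. Under Assumption 3.3, Theorem 1 of [15] states that
$$\dot\beta=-\sum_{j=0}^{L-1}(\beta\beta^\top)^{j/L}\,\nabla_\beta\mathcal L\;(\beta^\top\beta)^{(L-1-j)/L},\tag{1}$$
where a zeroth power is the identity. We do not assume that fine-tuning converges.

## 4 Analyzing the inductive bias with several outputs

We start with an arbitrary target. Write $\beta_L=\lim_{t\to\infty}\beta(t)$ for the fine-tuned model of depth $L$.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, the weights converge and the train loss tends to zero exponentially. For some $Q_L\in SO(k)$,*
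$$\beta_L=P_\parallel\Theta_T+P_\perp\Theta_S\,|\Theta_S|^{-\frac{L-1}L}\,Q_L\,|\beta_L|^{\frac{L-1}L}.\tag2$$
*If $P_\parallel\Theta_T$ has rank $k$, then the sequence $(\beta_L)$ is bounded, and each of its limit points has the form*
$$P_\parallel\Theta_T+P_\perp\Theta_S\,|P_\parallel\Theta_S|^{-1}\,Q\,|P_\parallel\Theta_T|,\qquad Q\in SO(k).\tag3$$

Since $SO(1)$ is trivial, the case $k=1$ is Theorem 5.2 of [1]. The proof shows that the active subspace of the first hidden layer never moves. The matrix $Q_L$ records how a frame turns inside this subspace during training. The proof is in Appendix A.

## 5 Analyzing fine-tuning on relabeled tasks

From now on $\Theta_T=\Theta_SA$ with $A\in GL(k)$. We call this relabeling *even* if $\det A>0$ and *odd* if $\det A<0$.

### 5.1 When does fine-tuning fail?

Let $\gamma=\min_{z\ne0}\|P_\perp\Theta_Sz\|/\|\Theta_Sz\|$. For isotropic Gaussian inputs in high dimension, $\gamma^2$ is close to $1-n/d$.

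**Theorem 5.1.** *Let $A$ be odd. Suppose that Assumptions 3.1 and 3.2 hold and that $\Delta\le\frac16\gamma^2\sigma_k(\Theta_S)^{2/L}$. Then for all $t\ge0$,*
$$R(\beta(t))\ge\lambda_{\min}(\Sigma)\,\sigma_k(P_\perp\Theta_T)^2.\tag4$$
*If $\Delta=0$, then also*
$$\liminf_{L\to\infty}R(\beta_L)\ge4\,\sigma_k(\Sigma^{1/2}P_\perp\Theta_T)^2.\tag5$$

The allowed imbalance does not vanish with the depth or the width. If every layer has spectral norm at most $\epsilon$ before pretraining by gradient flow, then $\Delta\le L\epsilon^2$. So (4) covers small random initializations of wide networks. The proof, in Appendix B, shows that the spare hidden directions are too weak to let a certain $k\times k$ minor of $\beta$ cross zero.

### 5.2 When does depth help?

The next theorem shows that parity is almost surely the only obstacle. We fix $\Theta_T$ and $X$, and let the source $\Theta_S=\Theta_TA^{-1}$ vary with $A$.

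**Theorem 5.2.** *Suppose that Assumptions 3.1–3.3 hold and that the $k$ singular values of $Y$ are distinct. For Lebesgue-almost every $A$:*

*(a) If $A$ is even, there is a constant $C$, depending only on the $k\times k$ matrices $A$, $\Theta_T^\top\Theta_T$ and $Y^\top Y/n$, such that*
$$\|\beta_L-\Theta_T\|\le C\kappa\,\frac{\lambda_1}L\tag6$$
*whenever the right side is at most $1$. If a matrix $\Xi$ is added to the labels, the same holds with $\lambda_1/L+\|\Xi\|/\sqrt n$ in place of $\lambda_1/L$.*

*(b) If $A$ is odd and $v$ is the last right singular vector of $Y$, then*
$$\lim_{s\to\infty}\lim_{L\to\infty}\beta(s/L)=\Theta_T(I-vv^\top).$$

Part (a) applies already at $n=k$. This is the least possible number of examples, since fewer do not determine $A$. The target need not be close to the source: for even $k$, the matrix $A$ may be arbitrarily close to $-I$.

The idea of the proof is that only the term $j=0$ in (1) moves the column space of $\beta$, while all $L$ terms move $\beta$ within that space. A deep network therefore first runs a flow on $k\times k$ matrices with almost frozen features. This flow has $2^k$ possible limits, and all but one are singular matrices, at which the flow is not smooth. By rescaling the vanishing singular values, we show that only two limits attract sets of positive measure, one for each parity. The proof is in Appendices C and D.

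Parity can be read from the data, because $\det(\Theta_S^\top X^\top Y)$ has the sign of $\det A$. Negating one column of $W_L$ preserves balancedness and changes the parity. If this is done whenever that determinant is negative, then (6) holds for almost every $A\in GL(k)$.

### 5.3 Trading depth for samples

For Gaussian inputs the dependence on $d$, $n$ and $L$ can be determined up to constants.

**Theorem 5.3.** *Let the inputs be $\mathcal N(0,I_d)$ and let Assumptions 3.2 and 3.3 hold. Fix $k$ and the matrix $\Theta_T^\top\Theta_T$, with distinct positive eigenvalues. For almost every $A$ and every $\delta\in(0,1)$ there is a constant $C$ with the following property. If $d\ge C$ and $k\le n\le d/2$, then with probability at least $1-\delta$, for all $L\ge 2$:*

*(a) If $A$ is even and $nL\ge Cd$, then*
$$\frac1C\Big(\frac d{nL}\Big)^2\le R(\beta_L)\le C\Big(\frac d{nL}\Big)^2.$$

*(b) If $A$ is odd, then for all $t\ge0$,*
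$$R(\beta(t))\ge(1-\delta)\Big(1-\frac nd\Big)\sigma_k(\Theta_T)^2.$$

*Part (b) holds for every odd $A$ and does not need distinct eigenvalues.*

Both constants in Theorem 5.1 are sharp. By Theorem 5.2(b), early stopping in a very deep network gives risk close to $\|\Theta_Tv\|^2$. This matches (4) when $n\to\infty$ and $n/d\to0$. For $k=1$, formula (3) gives equality in (5). In the regime $k\ll n\ll d$, training a very deep network to convergence on a generic odd relabeling thus gives asymptotically at least four times the risk of stopping early.

### 5.4 Permuting the labels

An almost-everywhere statement does not decide a prescribed matrix, so we also give an explicit family.

**Corollary 5.4.** *Let $\Theta_T^\top\Theta_T=I$, and let $A$ be a permutation matrix whose cycles all have odd length. Then the upper bound of Theorem 5.3(a) holds for $C\le n\le d/2$.*

Take $k=3$, with $n$ large and $d\gg n$. Plain linear regression started at $\Theta_S$ has risk $\|P_\perp(\Theta_T-\Theta_S)\|^2$ [1, Theorem 4.1]. Together with (5) and Corollary 5.4, this gives the following risks to leading order.

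| Relabeling | $\lVert\Theta_T-\Theta_S\rVert^2$ | Risk at $L=1$ | Risk as $L\to\infty$ |
|---|---|---|---|
| Swap two labels | $4$ | $4$ | at least $4$ |
| Shift three labels cyclically | $6$ | $6$ | $0$ |

Depth reverses the order of difficulty of these two tasks.

## 6 Discussion

With several outputs, depth makes fine-tuning insensitive to almost every orientation-preserving change of output coordinates. It does not help with a reversal of orientation, and the train loss still tends to zero in that case.

The results have several limits. They concern linear networks and gradient flow, and we report no experiments. The upper bounds assume exact balancedness, and their constants are not explicit in $A$ and $k$. We do not decide prescribed even permutations that contain cycles of even length. For odd relabelings we bound the final risk from below, but we do not identify the rotation $Q$ in (3). It would also be interesting to know whether a conserved orientation affects the fine-tuning of nonlinear networks.

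## A Proofs for the inductive bias

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 4.1.** Let $B=W_2\cdots W_L$. Repeated use of $D_j=0$ gives
$$BB^\top=(W_1^\top W_1)^{L-1},\qquad B^\top B=(W_L^\top W_L)^{L-1},\qquad\beta^\top\beta=(W_L^\top W_L)^L.$$
Hence $|B|=|\beta|^{(L-1)/L}$. The column space of $B$ equals the row space of $W_1$, which therefore has dimension at most $k$. This row space contains that of $P_\perp W_1$, a constant matrix of rank at least $k$. So the column space of $B$ is a fixed $k$-dimensional space, and
$$\sigma_k(B)\ge\sigma_k(P_\perp W_1(0))^{L-1}>0.$$

It follows that $\|\nabla\mathcal L\|^2\ge\|\nabla_{W_1}\mathcal L\|^2\ge2\lambda_n\sigma_k(B)^2\mathcal L\ge c\,\mathcal L$, so the loss decays exponentially. Moreover $\frac d{dt}\sqrt{\mathcal L}\le-c\|\nabla\mathcal L\|$, so the trajectory has finite length and converges. In particular $P_\parallel\beta_L=P_\parallel\Theta_T$.

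The columns of $V=B|B|^{-1}$ form an orthonormal basis of the fixed space. By continuity, $V(t)=V(0)Q(t)$ with $Q(t)\in SO(k)$. Therefore
$$P_\perp\beta(t)=P_\perp W_1(0)V(0)\,Q(t)\,|\beta(t)|^{(L-1)/L}.$$
Setting $t=0$ identifies $P_\perp W_1(0)V(0)$, and letting $t\to\infty$ gives (2).

For (3), put $w=\beta_L|\beta_L|^{-(L-1)/L}$ and $w_0=\Theta_S|\Theta_S|^{-(L-1)/L}$. Then $P_\perp w=P_\perp w_0Q_L$, so
$$w^\top P_\parallel w=Q_L^\top w_0^\top P_\parallel w_0Q_L+|\beta_L|^{2/L}-Q_L^\top|\Theta_S|^{2/L}Q_L.\tag7$$
As $L\to\infty$, the first term on the right stays uniformly positive definite. Since $\sigma_k(\beta_L)\ge\sigma_k(P_\parallel\Theta_T)>0$, the other two terms together are $\succeq-o(1)I$. Thus $\sigma_k(P_\parallel w)\ge c$ for large $L$. The identity $P_\parallel\Theta_T=P_\parallel w|\beta_L|^{(L-1)/L}$ now shows that $\beta_L$ is bounded, so those two terms together are $O(1/L)$.

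Let $T_L=|\Theta_S|^{-(L-1)/L}Q_L|\beta_L|^{(L-1)/L}$. Multiplying (7) on both sides by $|\beta_L|^{(L-1)/L}$ gives
$$|P_\parallel\Theta_T|^2=T_L^\top|P_\parallel\Theta_S|^2T_L+O(1/L).$$
Since $\det T_L>0$, every limit point of $|P_\parallel\Theta_S|\,T_L\,|P_\parallel\Theta_T|^{-1}$ lies in $SO(k)$. ∎

## B Proofs for odd relabelings

Let the columns of $E\in\mathbb R^{d\times k}$ be an orthonormal basis of the column space of $P_\perp\Theta_S$. The next lemma uses the alignment of nearly balanced layers, in the spirit of [16].

**Lemma B.1.** *Under the conditions of (4), the matrix $E^\top\beta(t)$ is invertible for all $t\ge0$.*

**Proof.** The matrix $F=E^\top W_1$ is constant in time. Let $\nu=\sigma_k(F)^2$.

For $z\ne0$, define $x_{L+1}=z$, $x_j=W_jx_{j+1}$ and $g_j=\|x_j\|^2/\|x_{j+1}\|^2$. Suppose $j<L$ and $x_{j+1}\neq0$. Applying Cauchy–Schwarz to $\|x_{j+1}\|^2=\langle W_{j+1}^\top x_{j+1},x_{j+2}\rangle$ gives $\|W_{j+1}^\top x_{j+1}\|^2\ge g_{j+1}\|x_{j+1}\|^2$. Hence
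$$g_j\ge g_{j+1}-\|D_j\|_{op}.\tag8$$

At time zero, $\prod_jg_j\ge\sigma_k(\Theta_S)^2$, so (8) gives $g_1\ge\sigma_k(\Theta_S)^{2/L}-\Delta$. Also $\|Fx_2\|=\|P_\perp\Theta_Sz\|\ge\gamma\|x_1\|$, and $x_2$ ranges over a $k$-dimensional space. Thus $\nu\ge\gamma^2(\sigma_k(\Theta_S)^{2/L}-\Delta)$. By the hypothesis on $\Delta$, this implies $\nu>0$ and $\Delta\le\nu/5$.

Now fix any time. Weyl's inequality gives $|\sigma_i(W_1)^2-\sigma_i(W_L)^2|\le\Delta$ for all $i$, where missing singular values count as zero. Hence $\sigma_{k+1}(W_1)^2\le\Delta$ and $g_L\ge\nu-\Delta$. By (8) and downward induction, every $x_j$ is nonzero and $g_2\ge\nu-2\Delta\ge3\nu/5$.

Let $\Pi$ project onto the top $k$ right singular vectors of $W_1$. Write $a=\Pi x_2$ and $b=x_2-a$. Then $\|W_1b\|^2\le\Delta\|b\|^2$, and so $\|W_2^\top b\|^2\le2\Delta\|b\|^2$. From $\|b\|^2=\langle W_2^\top b,x_3\rangle$ we obtain
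$$\|b\|^2\le\frac{2\Delta}{g_2}\|x_2\|^2\le\tfrac23\|x_2\|^2 .$$
Since $\|F(I-\Pi)\|_{op}^2\le\Delta$, we have $F\Pi F^\top\succeq(\nu-\Delta)I$. The range of $\Pi$ has dimension $k$, so
$$\|Fa\|^2\ge\tfrac45\nu\|a\|^2\ge\tfrac4{15}\nu\|x_2\|^2,\qquad\|Fb\|^2\le\Delta\|b\|^2\le\tfrac2{15}\nu\|x_2\|^2.$$
Therefore $E^\top\beta z=Fa+Fb\ne0$. ∎

**Proof of Theorem 5.1.** By Lemma B.1, $\det(E^\top\beta(t))$ keeps the sign of $\det(E^\top\Theta_S)$, which is opposite to the sign of $\det(E^\top\Theta_T)$. The segment from $E^\top\Theta_T$ to $E^\top\beta(t)$ thus contains a singular matrix. Hence
$$\|\beta(t)-\Theta_T\|\ge\sigma_k(E^\top\Theta_T)=\sigma_k(P_\perp\Theta_T),$$
which gives (4).

For (5), the polar decomposition gives $|P_\parallel\Theta_S|A=O|P_\parallel\Theta_T|$, with $O$ orthogonal and $\det O=-1$. By (3), every limit point $\beta$ of $(\beta_L)$ satisfies
$$\beta-\Theta_T=P_\perp\Theta_T\big(|P_\parallel\Theta_T|^{-1}O^\top Q\,|P_\parallel\Theta_T|-I\big).$$
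The orthogonal matrix $O^\top Q$ has determinant $-1$, so it has the eigenvalue $-1$. Hence $(\beta-\Theta_T)z=-2P_\perp\Theta_Tz$ for some unit vector $z$, and (5) follows. ∎

## C Proofs for the infinite-depth flow

Fix $K\succ0$ and $H_T\in GL(k)$. Let $\ell(H)=\frac12\|K^{1/2}(H-H_T)\|^2$ and $G=\nabla\ell(H)=K(H-H_T)$. On $GL(k)$, consider the flow
$$\dot H=-\mathcal A_H(G),\qquad\mathcal A_H(G)=\int_0^1(HH^\top)^p\,G\,(H^\top H)^{1-p}\,dp.\tag9$$

**Proposition C.1.** *Suppose that $K^{1/2}H_T$ has singular values $\mu_1>\dots>\mu_k$, with right singular vectors $v_i$. For almost every $H(0)$, the flow (9) converges to $H_T$ if $\det H(0)\det H_T>0$, and to $H_T(I-v_kv_k^\top)$ otherwise.*

The proof has three parts:

1. Every trajectory converges to $H_{\mathcal I}=H_T\sum_{i\in\mathcal I}v_iv_i^\top$ for some $\mathcal I\subseteq[k]$.
2. If the limit is singular, the vanishing block of $H(t)$, multiplied by $t$, converges to an explicit matrix.
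3. In these rescaled coordinates, all limits but two attract only a null set.

We take $t\ge2$ throughout. In C.1 and C.2, constants may depend on the trajectory.

### C.1 Every trajectory converges

Let $H=\sum_i\sigma_ia_ib_i^\top$ be a singular value decomposition. The operator $\mathcal A_H$ is self-adjoint, with eigenvectors $a_ib_j^\top$ and eigenvalues $\Lambda_{ij}=\Lambda_{ji}=\int_0^1\sigma_i^{2p}\sigma_j^{2-2p}dp$. For $\sigma_i\ge\sigma_j$,
$$\max\Big\{\sigma_j^2,\ \frac{\sigma_i^2}{1+2\log(\sigma_i/\sigma_j)}\Big\}\le\Lambda_{ij}\le\sigma_i^2.\tag{10}$$

Since $\ell$ decreases, $H$, $G$ and $\dot H$ stay bounded. The trajectory is analytic, so it has an analytic singular value decomposition, along which $\dot\sigma_i=-\sigma_i^2a_i^\top Gb_i$. Thus each $1/\sigma_i$ is Lipschitz in time. It follows that the solution stays in $GL(k)$ for all time and that $\sigma_k(H)\ge c/t$. By (10),
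$$-\dot\ell\ge\frac{c\,h^2}{\log t},\qquad h=\|H^\top G\|+\|GH^\top\|.$$

Let $\varrho=\min_{\mathcal I}\|H-H_{\mathcal I}\|$. We claim that $\varrho\le Ch$. Express $J=K^{1/2}H$ in the singular bases of $K^{1/2}H_T$, and let $\mu=\operatorname{diag}(\mu_i)$. Both $J^\top(J-\mu)$ and $(J-\mu)J^\top$ are $O(h)$. Their antisymmetric parts give
$$\mu_jJ_{ji}-\mu_iJ_{ij}=O(h),\qquad\mu_iJ_{ji}-\mu_jJ_{ij}=O(h).$$
The $\mu_i$ are distinct, so the off-diagonal entries of $J$ are $O(h)$. The diagonal entries then satisfy $J_{ii}(J_{ii}-\mu_i)=O(h)$, which proves the claim.

Let $\ell_\infty=\lim\ell(H(t))$ and $e=\ell-\ell_\infty$. There are finitely many values $\ell(H_{\mathcal I})$, so for large $t$ we have $e\le|\ell-\ell(H_{\mathcal I})|$ for every $\mathcal I$. Hence $e\le C\varrho$ and $\dot e\le-ce^2/\log t$. This gives $e\le C\log t/t$, and therefore
$$\int_t^{2t}\varrho^2\le\frac{C\log^2t}t.\tag{11}$$
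Since $\varrho$ is Lipschitz in time, $\varrho\to0$. So $H(t)\to H_{\mathcal I}$ for one set $\mathcal I$.

Let $r=|\mathcal I|$ and $m=k-r$, and suppose from now on that $m\ge1$. If $\sigma=\sigma_{r+1}(H(t))\ge1/t$, the Lipschitz bound gives $\varrho\ge\sigma_{r+1}\ge c\sigma$ on $[t,t+1/\sigma]\subseteq[t,2t]$. Comparing with (11), we conclude that for large $t$,
$$c/t\le\sigma_k(H)\le\sigma_{r+1}(H)\le C\log^2t/t.\tag{12}$$

### C.2 The approach to a singular limit

**Coordinates.** Let $x\mapsto B(x)$ be a smooth chart of the manifold of rank-$r$ matrices, with $B(0)=H_{\mathcal I}$. When $r=0$ the variable $x$ is absent.

Let $U_\perp(x),V_\perp(x)\in\mathbb R^{k\times m}$ be orthonormal frames for the complements of the column and row spaces of $B(x)$. We choose them by projecting the frames at $0$ and taking polar factors. Then $U_\perp^\top dU_\perp$ and $V_\perp^\top dV_\perp$ are both symmetric and antisymmetric at $x=0$, so they vanish there.

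The matrices $U_\perp\zeta V_\perp^\top$, with $\zeta\in\mathbb R^{m\times m}$, form the normal space at $B(x)$. Near $H_{\mathcal I}$ we can therefore write
$$H=B(x)+U_\perp(x)\,\zeta\,V_\perp(x)^\top,\qquad Z=t\zeta.$$
The singular values of $\zeta$ are the $m$ smallest singular values of $H$.

Let $M(x,\zeta)=U_\perp^\top GV_\perp$ and $M_*=M(0,0)$. At $H_{\mathcal I}$ the gradient $G$ is normal and has rank $m$, so $M_*$ is invertible. Define
$$\phi(x)=\ell(B(x))-\ell(H_{\mathcal I}),\qquad\psi(Z)=\langle M_*,Z\rangle-\log|\det Z|.$$

**Hessians.** In the variable $J$, with the indices in $\mathcal I$ listed first, the nearby rank-$r$ matrices are
$$\begin{pmatrix}\mu_{\mathcal I}+a&b\\ b'&b'(\mu_{\mathcal I}+a)^{-1}b\end{pmatrix}.$$
To second order,
$$\phi=\tfrac12\big(\|a\|^2+\|b\|^2+\|b'\|^2\big)-\sum_{i\in\mathcal I,\,j\notin\mathcal I}\frac{\mu_j}{\mu_i}\,b_{ij}b'_{ji}.$$
So $\nabla\phi(0)=0$, and $\Phi=\nabla^2\phi(0)$ is nondegenerate. It has a negative direction unless $\mathcal I=[r]$.

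The gradient $\nabla\psi=M_*-Z^{-\top}$ vanishes only at $Z_*=M_*^{-\top}$. The Hessian $\Psi$ at $Z_*$ is the form $S\mapsto\operatorname{tr}\big((Z_*^{-1}S)^2\big)$. It equals the squared norm of the symmetric part of $Z_*^{-1}S$ minus that of the antisymmetric part. So $\Psi$ is nondegenerate, and it has a negative direction when $m\ge2$.

**Equations of motion.** The operator $\mathcal A_H$ preserves the tangent and normal spaces at $B(x)$. On the normal space it acts as $\mathcal A_\zeta=t^{-2}\mathcal A_Z$. On the tangent space it lies between $c/\log t$ and $C$, by (10).

Let $B'$ be the differential of $B$. Applying its adjoint $B'^*$ to (9) gives
$$\dot x=-\mathcal D\big(\nabla\phi(x)+f\big),\qquad\mathcal D=(B'^*B'+\mathcal E)^{-1}B'^*\mathcal A_HB'(B'^*B')^{-1}.\tag{13}$$
Here $f=B'^*(KU_\perp\zeta V_\perp^\top)$, and $\mathcal E$ comes from differentiating the frames. Both are smooth in $x$ and linear in $\zeta$. By (12), for large $t$,
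$$\|\mathcal D\|_{op}\le C,\qquad\langle y,\mathcal Dy\rangle\ge c\|y\|^2/\log t\quad\text{for all }y.$$

Taking the normal component of (9), and using $\mathcal A_Z(Z^{-\top})=Z$, gives
$$\dot Z=-\frac1t\,\mathcal A_Z\big(\nabla\psi(Z)+M(x,Z/t)-M_*\big)-\omega_x(\dot x,Z).\tag{14}$$
The term $\omega_x(\dot x,Z)=U_\perp^\top\dot U_\perp Z+Z\dot V_\perp^\top V_\perp$ is bilinear in $(\dot x,Z)$ and smooth in $x$. By the choice of frames, $\omega_0=0$.

**Lemma C.2.** *For large $t$ we have $\|x(t)\|\le t^{-2/3}$. Moreover $Z(t)\to Z_*$.*

**Proof.** Let $q=\phi(x(t))$, so that $q\to0$ and $|q|\le C\|x\|^2$. Since $\|\nabla\phi(x)\|\asymp\|x\|$, equations (12) and (13) give
$$\dot q\le-\frac{c\|x\|^2}{\log t}+\frac{C\log^5t}{t^2}.\tag{15}$$
So for large $t$, we have $\dot q\le-c|q|/\log t$ whenever $|q|\ge t^{-3/2}$.

If $q\le-t^{-3/2}$ at some large time, then $q$ decreases forever after, which contradicts $q\to0$. While $q\ge t^{-3/2}$, the quantity $\log(t^{3/2}q)$ decreases at rate at least $c/\log t$. Hence $|q|\le t^{-3/2}$ eventually.

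Integrating (15) now gives $\int_t^{t+1}\|x\|^2\le Ct^{-3/2}\log t$. Since $\|\dot x\|\le C(\|x\|+\|\zeta\|)$, Gronwall's inequality yields $\|x(t)\|\le Ct^{-3/4}\sqrt{\log t}$. This proves the first claim.

Put $\tau=\log t$. By (12), $\sigma_m(Z)\ge c$ and $\|Z\|\le C\tau^2$. Thus $\nabla\psi$ is bounded, $\mathcal A_Z\succeq c$, and (14) becomes
$$\frac{dZ}{d\tau}=-\mathcal A_Z(\nabla\psi)+O(e^{-\tau/4}),\qquad\text{so that}\qquad\frac{d\psi}{d\tau}\le-c\|\nabla\psi\|^2+Ce^{-\tau/4}.$$
Taylor's formula gives
$$0\le t\big(\ell(H)-\ell(H_{\mathcal I})\big)=\langle M_*,Z\rangle+O\big(t\|x\|^2+t\|\zeta\|^2\big)=\langle M_*,Z\rangle+o(1).$$
Hence $\psi\ge-C\log\tau$, and $\int^\tau\|\nabla\psi\|^2\le C\log\tau$. It follows that $\nabla\psi\to0$, and hence $Z\to Z_*$, along a sequence of times tending to infinity.

Along this sequence $\psi$ is bounded, so in fact $\int^\infty\|\nabla\psi\|^2d\tau<\infty$. Near $Z_*$ the speed $dZ/d\tau$ is bounded. Each crossing of a fixed small annulus around $Z_*$ therefore contributes a fixed amount to this integral. There are only finitely many such crossings, so $Z\to Z_*$. ∎

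### C.3 Proof of Proposition C.1

We use a cone argument of the kind that is standard in stable manifold theory. Fix $\mathcal I$ with $m\ge1$, a small $\epsilon>0$, and a large integer $T$. Let $\mathcal B_T$ be the set of trajectories that converge to $H_{\mathcal I}$ and satisfy
$$\|x\|\le t^{-2/3},\qquad\|Z-Z_*\|\le\epsilon\qquad\text{for all }t\ge T.$$
By Lemma C.2, every trajectory with limit $H_{\mathcal I}$ lies in $\mathcal B_T$ for all large $T$.

In this region, the bounds on $\mathcal D$ hold with constants that do not depend on the trajectory. Moreover $\mathcal D$ is Lipschitz in $(x,Z)$, uniformly in $t$. To see this, note that for $0<p\le1$,
$$(HH^\top)^p=(BB^\top)^p+t^{-2p}\,U_\perp(ZZ^\top)^pU_\perp^\top,$$
and similarly for $H^\top H$. The matrices $B$ and $Z$ have constant rank, and their nonzero singular values are bounded away from zero. So both terms have uniformly bounded derivatives in $(x,Z)$.

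Let $(y,S)$ be the difference between the coordinates $(x,Z)$ of two trajectories in $\mathcal B_T$. Along each of them $\dot x=O(t^{-2/3})$ and $\|\omega_x\|=O(t^{-2/3})$. Subtracting their equations (13) and (14) gives
$$\dot y=-\mathcal D\Phi y+O\big(t^{-2/3}(\|y\|+\|S\|)\big),$$
$$\dot S=-\tfrac1t\mathcal A_{Z_*}\Psi S+O\big((\epsilon t^{-1}+t^{-4/3})\|S\|+t^{-2/3}\|y\|\big).$$
Consider the quadratic form $\mathcal Q=\langle y,\Phi y\rangle+\langle S,\Psi S\rangle$. Since $\Phi$ and $\Psi$ are invertible, for small $\epsilon$ and large $T$ we get
$$\dot{\mathcal Q}\le-\frac c{\log t}\|y\|^2-\frac ct\|S\|^2+Ct^{-2/3}\|y\|\|S\|\le0.$$
The last step uses $t^{-4/3}=o\big(1/(t\log t)\big)$. By Lemma C.2, $\mathcal Q\to0$. Hence $\mathcal Q\ge0$ at time $T$.

If $\mathcal I\ne[k-1]$, the form $\mathcal Q$ has a negative direction. The closure of the set of coordinates of $\mathcal B_T$ at time $T$ then meets each line in that direction at most once, so it is null by Fubini's theorem. The time-$T$ map of (9) is a local diffeomorphism, so the corresponding initial points also form a null set. A countable union over $T$ shows that almost every trajectory converges to $H_T$ or to $H_{[k-1]}$.

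It remains to compare signs. The sign of $\det H(t)$ is constant, so convergence to $H_T$ requires $\det H(0)\det H_T>0$. Suppose instead that the limit is $H_{[k-1]}$. Then $M_*$ is a scalar and $Z_*=1/M_*$. With the frames taken at $x=0$, the sign of $\det H(t)$ is that of the determinant of $H_{[k-1]}+M_*^{-1}U_\perp V_\perp^\top$. On the other hand,
$$H_T=H_{[k-1]}-M_*K^{-1}U_\perp V_\perp^\top.$$
In the singular bases of $H_{[k-1]}$, these two matrices are block triangular with the same leading block. Their last diagonal entries are $1/M_*$ and $-M_*\,U_\perp^\top K^{-1}U_\perp$, which have opposite signs. Thus $\det H(0)\det H_T<0$. ∎

## D Proofs for finite depth

Set
$$H_T=|\Theta_T|,\qquad U_0=\Theta_TH_T^{-1},\qquad H_S=H_TA^{-1},\qquad K=U_0^\top\tilde\Sigma U_0.$$
Call the triple $(H_S,H_T,K)$ *convergent* if the flow (9) started at $H_S$ tends to $H_T$. Near $H_T$ we have $\dot\ell\le-c\ell$, so the convergent triples form an open set.

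### D.1 Proof of Theorem 5.2

**Lemma D.1.** *Let Assumptions 3.1–3.3 hold, and let the labels be $X\Theta_T+\Xi$. Put $\varepsilon=\lambda_1/L$, $\xi=\|\Xi\|/\sqrt n$ and $\rho=\kappa(\varepsilon+\xi)$. For every compact set of convergent triples there is a constant $C$ such that, for each triple in this set, $\rho\le1/C$ implies $\|\beta_L-\Theta_T\|\le C\rho$.*

**Proof.** Use the time $s=Lt$, and denote derivatives in $s$ by primes. Appendix A applies to arbitrary labels, so $\beta$ has rank $k$ throughout and converges to an interpolant. Write $\beta=UH$, where $U$ has orthonormal columns, $U(0)=U_0$ and $U^\top U'=0$. Let $F=XU/\sqrt n$ and $F_0=F(0)$, so that $F_0^\top F_0=K$. The residual, divided by $\sqrt n$, is
$$r=F(H-H_T)+(F-F_0)H_T-\Xi/\sqrt n.\tag{16}$$

Projecting (1) onto the column space of $U$ and onto its complement gives
$$H'=-\frac1L\sum_{j=0}^{L-1}(HH^\top)^{j/L}F^\top r\,(H^\top H)^{(L-1-j)/L},$$
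$$U'=-\frac1{L\sqrt n}(I-UU^\top)X^\top r\,(H^\top H)^{(L-1)/L}H^{-1}.$$

Since $\lambda_1\ge\|K\|_{op}$, both $1/L$ and $\sqrt{\lambda_1}/L$ are at most $C\varepsilon$. Let $u(s)=\int_0^s\|r\|$. As long as $H$ stays in a fixed compact subset of $GL(k)$,
$$\|U-U_0\|+\|F-F_0\|\le C\varepsilon u,\qquad(\|r\|^2)'\le-c\|F^\top r\|^2-\frac{c\lambda_n}L\|r\|^2.\tag{17}$$
In the second inequality, the last term comes from $j=0$ in (1), and the other term comes from $j\ge1$. The constants do not depend on $n$, $d$ or $L$.

The equation for $H$ is a Riemann sum for (9), with total error $O(\varepsilon+\xi+\|F-F_0\|)$. By Gronwall's inequality, on any bounded time interval $H$ stays within $O(\varepsilon+\xi)$ of the solution of (9), and $(U,F)$ stays within $O(\varepsilon)$ of $(U_0,F_0)$. This statement does not require the triple to be convergent.

Using (16), choose $\eta>0$ so that the bounds $\|r\|,\|F-F_0\|,\xi\le\eta$ imply
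$$\sigma_k(F)\ge\tfrac12\sigma_k(F_0),\qquad\|H-H_T\|\le\tfrac12\sigma_k(H_T).$$
Choose $s_0$ so that the solution of (9) satisfies $\sqrt{2\ell}<\eta/2$ at time $s_0$. For small $\rho$ we then have $\|r(s_0)\|\le\eta$ and $u(s_0)\le C$. All these choices are locally uniform in the triple.

Consider the maximal interval starting at $s_0$ on which $\|F-F_0\|\le\eta$. Since $\|r\|$ decreases, (17) holds on this interval. By (16), the part of $r$ orthogonal to the columns of $F$ has norm at most $C(\varepsilon u+\xi)$. Hence
$$\|r\|\le C_1\big(\|F^\top r\|+\varepsilon u+\xi\big).$$

Let $s_1$ be the first time in the interval at which $\|r\|\le2C_1(\varepsilon u+\xi)$, if there is one. Before $s_1$ we have $\|F^\top r\|\ge\|r\|/(2C_1)$, so $\|r\|$ decays exponentially at a constant rate and $u\le C$. After $s_1$, (17) gives
$$\|r(s)\|\le C(\varepsilon+\xi)\,e^{-c\lambda_n(s-s_1)/L}.$$
On the whole interval, therefore,
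$$\varepsilon u\le C\varepsilon+C\varepsilon(\varepsilon+\xi)\frac L{\lambda_n}\le C\rho.$$
For small $\rho$ this keeps $\|F-F_0\|\le\eta/2$, so the interval is unbounded. In the limit $r=0$. Equations (16) and (17) then give $\|H-H_T\|+\|U-U_0\|\le C\rho$, which proves the lemma. ∎

**Proof of Theorem 5.2.** We have $H_TKH_T=Y^\top Y/n$, so Proposition C.1 applies with $v_k=v$. The map $A\mapsto H_TA^{-1}$ is a diffeomorphism of $GL(k)$, and $\det H_S\det H_T$ has the sign of $\det A$. For almost every even $A$ the triple is thus convergent, and Lemma D.1 gives (a).

By the comparison on bounded intervals, $\lim_{L\to\infty}\beta(s/L)=U_0H(s)$, where $H$ solves (9) from $H_S$. Proposition C.1 then gives (b). ∎

### D.2 Proofs of Theorem 5.3 and Corollary 5.4

**Proof of Theorem 5.3.** For large $d$ and $k\le n\le d/2$, the following hold together with probability at least $1-\delta/2$:
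$$\frac{cd}n\le\lambda_n\le\lambda_1\le\frac{Cd}n,\qquad\|P_\parallel U_0\|^2\le\frac{Cn}d,\qquad\sigma_k(P_\perp U_0)^2\ge(1-\delta)\Big(1-\frac nd\Big).\tag{18}$$
The first holds because the singular values of $X$ lie within $\sqrt n+a$ of $\sqrt d$ with probability at least $1-2e^{-a^2/2}$ [17]; take $a=\sqrt d/10$. The other two follow from the inequalities of Markov and Chebyshev, since $U_0^\top P_\parallel U_0$ has mean $(n/d)I$ and entries of variance $O(1/d)$. Part (b) follows from (4) and (18).

*Upper bound in (a).* The matrix $K=K_n$ is a normalized $k\times k$ Wishart matrix. Its law has a density and does not depend on $d$, and $K_n\to I$ in probability. By Proposition C.1 and Fubini's theorem, almost every even $A$ has two properties. The triple $(H_S,H_T,I)$ is convergent, and for each $n\ge k$ the triple $(H_S,H_T,K_n)$ is almost surely convergent.

The convergent triples form an open set. Hence there is one compact set of them that contains $(H_S,H_T,K_n)$ with probability at least $1-\delta/2$ for every $n\ge k$. Indeed, a small neighborhood of $K=I$ handles all large $n$, and only finitely many values of $n$ remain. By (18), $\rho\le Cd/(nL)$, and Lemma D.1 gives the upper bound.

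*Lower bound in (a).* We may assume $\det A\neq1$. Let
$$\chi(\beta)=\log\det|\beta|-\log\det|P_\perp\beta|.$$
This depends only on the column space of $\beta$, so $\chi(\Theta_S)=\chi(\Theta_T)$. Applying $P_\perp$ to (2) and taking determinants gives
$$\chi(\beta_L)-\chi(\Theta_T)=\frac1L\log\frac{\det|\beta_L|}{\det|\Theta_S|}.\tag{19}$$
If $\|\beta_L-\Theta_T\|$ exceeds a small constant, the lower bound is immediate. Otherwise, the right side of (19) has absolute value at least $|\log\det A|/(2L)$.

For any $\beta$ with $P_\parallel\beta=P_\parallel\Theta_T$ we have
$$2\chi(\beta)=\log\det(N+\Gamma)-\log\det N,\qquad N=\beta^\top P_\perp\beta,\quad\Gamma=\Theta_T^\top P_\parallel\Theta_T.$$
The gradient of this expression in $N$ is $-(N+\Gamma)^{-1}\Gamma N^{-1}$. By (18), its norm is at most $Cn/d$ when $\beta$ is near $\Theta_T$. So the left side of (19) has absolute value at most $C(n/d)\|\beta_L-\Theta_T\|$. It follows that $\|\beta_L-\Theta_T\|\ge cd/(nL)$. ∎

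**Proof of Corollary 5.4.** Here $H_T=I$. Take $K=I$, and diagonalize $H_S=A^{-1}$ in a unitary basis. The flow (9) keeps $H$ diagonal in this basis, and each eigenvalue obeys
$$\dot z=|z|^2(1-z).$$
Each $z$ starts at a root of unity of odd order, so $z(0)\ne-1$. The chord from $z(0)$ to $1$ therefore avoids $0$, and $z$ moves along it and converges to $1$. Thus $(H_S,I,I)$ is convergent.

For large $n$, the triple $(H_S,I,K_n)$ lies in a compact set of convergent triples with probability at least $1-\delta/2$. Lemma D.1 and (18) complete the proof. ∎
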